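# A Short Proof of the Dynamic Regret Bound for Adaptive Online Graph Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the dynamic regret of the adaptive online graph learning algorithm of Zhang and Wang, which mixes projected gradient experts with fixed-share weights. Such experts are usually analyzed through a Lipschitz constant of the gradient, but the stepsize of this algorithm need not supply one. We give a short, self-contained proof of the regret bound that uses no Lipschitz constant. A scalar inequality at each node and the parallelogram law show that every expert step is a contraction, and two summations finish the proof. The assumptions and constants are those of the original theorem, and the argument works for every positive value of the smallest stepsize.**

***Index Terms*—Graph learning, dynamic regret, projected gradient, fixed share**

## I. Introduction

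Graph learning (GL) from smooth signals looks for edge weights over which the observed data vary little [1], [2]. When the data form a stream, online graph learning (OGL) methods revise the graph after each observation [3], [4]. Zhang and Wang [5] run several OGL experts with different sparsity parameters and mix them by the fixed-share rule [6]. Their main theorem bounds the dynamic regret by a quantity of order $\sqrt T(1+V_T)$, up to a logarithmic factor, where $V_T$ measures the movement of the experts' minimizers.

Here, we are concerned with the proof of that theorem. The established analysis of a single expert has three layers. First, the gradient is shown to be Lipschitz on graphs whose degrees exceed a prescribed threshold [7]. Then, the contraction theory of proximal gradient methods for smooth and strongly convex functions is invoked [8]. Finally, the resulting recursion is unrolled into products of time-varying factors [3]. The proof in [5] is deferred to supplementary material that we could not consult, so our comparison is with this published route.

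Besides its length, the route needs more than the theorem assumes. The stepsize in [5] depends only on the degrees of the current iterate. The minimizer may have much smaller degrees, so the inverse stepsize need not be a Lipschitz constant between the two points. The usual contraction factor can then fail (see Section V).

We replace all three layers with one direct computation. The key observation is that a node can work against contraction only if its optimal degree lies between its degrees at two consecutive iterates, and the stepsizes already control those two degrees. The remaining ingredients are known, and we include their proofs. We sum the tracking errors without unrolling them, as in Mokhtari *et al.* [9]. We telescope the logarithm of a single expert weight, following Herbster and Warmuth [6] and Cesa-Bianchi *et al.* [10]. Using curvature only between consecutive iterates is also the principle behind the adaptive methods of Malitsky and Mishchenko [11], whose stepsizes and estimates are different.

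## II. Problem Formulation

We first fix the graph model and then the online setting.

### A. Graphs and Degrees

A weighted undirected graph on $d\ge2$ nodes is a vector $\mathbf w\in\mathbb R^{p}$, $p=d(d-1)/2$, indexed by pairs of nodes. Its degree vector is $\mathbf{Sw}$, where $\mathbf S$ is the unsigned node–edge incidence matrix of the complete graph. The feasible set is

$$\mathcal U=\{\mathbf w:\mathbf w\ge0,\ \mathbf 1^\top\mathbf w=d/2\}.$$

All norms are Euclidean. We will use the estimate

$$\|\mathbf{Sy}\|^2\le(d-2)\|\mathbf y\|^2\quad\text{whenever }\mathbf 1^\top\mathbf y=0. \tag{1}$$

Indeed, $\mathbf s=\mathbf{Sy}$ also has zero sum, so $\|\mathbf S^\top\mathbf s\|^2=\sum_{j<k}(s_j+s_k)^2=(d-2)\|\mathbf s\|^2$. Hence $\|\mathbf s\|^2=\langle\mathbf y,\mathbf S^\top\mathbf s\rangle\le\sqrt{d-2}\,\|\mathbf y\|\|\mathbf s\|$.

### B. Problem Statement

Signals $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^d$, $T\ge2$, arrive one at a time. The data vector $\mathbf z_t\in\mathbb R^p$ has entries $(\mathbf x_t[j]-\mathbf x_t[k])^2$. For a forgetting factor $\gamma\in[0,1)$, let

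$$\bar{\mathbf z}_t=\gamma\bar{\mathbf z}_{t-1}+(1-\gamma)\mathbf z_t,\qquad\bar{\mathbf z}_0=\mathbf 0 .$$

The task is to output graphs $\mathbf w_t\in\mathcal U$ with small smoothness loss $h_t(\mathbf w)=\bar{\mathbf z}_t^\top\mathbf w$.

## III. The Algorithm

This section recalls the method of [5].

### A. Expert Algorithm

There are $N$ experts, with parameters $\alpha^i>0$ and $0<\beta^1<\dots<\beta^N$. For a constant $\delta\ge0$, expert $i$ has the objective

$$f_t^i(\mathbf w)=\bar{\mathbf z}_t^\top\mathbf w-\alpha^i\mathbf 1^\top\log(\mathbf{Sw}+\delta\mathbf 1)+\beta^i\|\mathbf w\|^2,$$

whose gradient is

$$\nabla f_t^i(\mathbf w)=\bar{\mathbf z}_t+2\beta^i\mathbf w-\alpha^i\mathbf S^\top\Big(\frac1{\mathbf{Sw}+\delta\mathbf 1}\Big). \tag{2}$$

(The last coefficient of $f_t^i$ is printed as $2\beta^i$ in [5, Eq. (7)]. We follow the model [5, Eq. (5)] and the gradient [5, Eq. (9)] used by the algorithm, both of which give $\beta^i$.)

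All experts start from the same $\mathbf w_1\in\mathcal U$ and iterate

$$\mathbf w_{t+1}^i=\mathrm{Proj}_{\mathcal U}\big(\mathbf w_t^i-\eta_t^i\nabla f_t^i(\mathbf w_t^i)\big),\qquad
\frac1{\eta_t^i}=2\beta^i+\frac{2\alpha^i(d-1)}{\min(\mathbf{Sw}_t^i)^2}. \tag{3}$$

### B. Expert-tracking Algorithm

The output is $\mathbf w_t=\sum_i\varphi_t^i\mathbf w_t^i$. The weights start at $\varphi_1^i=1/N$ and evolve by

$$\widetilde\varphi_{t+1}^i=\frac{\varphi_t^i e^{-\kappa h_t(\mathbf w_t^i)}}{\sum_k\varphi_t^k e^{-\kappa h_t(\mathbf w_t^k)}},\qquad
\varphi_{t+1}^i=\frac\xi N+(1-\xi)\widetilde\varphi_{t+1}^i. \tag{4}$$

## IV. Dynamic Regret Analysis

Let $(\mathbf w_t^i)^*$ minimize $f_t^i$ over $\mathcal U$. Let $i_t$ be the best-matching expert at time $t$, i.e., the one with the smallest smoothness, and put $\mathbf w_t^*=(\mathbf w_t^{i_t})^*$. The dynamic regret is

$$Reg_d(T)=\sum_{t=1}^T\big(h_t(\mathbf w_t)-h_t(\mathbf w_t^*)\big).$$

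We keep the two assumptions of [5], in which $B_z,B_h>0$ are constants.

**A1.** $\|\mathbf z_t\|\le B_z$ for all $t$.

**A2.** $|h_t(\mathbf w_t^i)|\le B_h$ for all $i$ and $t$.

By induction, **A1** gives $\|\bar{\mathbf z}_t\|\le B_z$. Since $\bar{\mathbf z}_t$ and $\mathbf w_t^i$ are non-negative, **A2** gives $h_t(\mathbf w_t^i)\in[0,B_h]$. Define

$$B_w=\max_i\|\mathbf w_1-(\mathbf w_1^i)^*\|,\qquad v_t=\max_i\|(\mathbf w_{t+1}^i)^*-(\mathbf w_t^i)^*\|,\qquad V_T=\sum_{t=1}^{T-1}v_t .$$

Finally, let $\eta_{min}=\min_{i,\,t\le T}\eta_t^i$ and $R(x)=-x\ln x-(1-x)\ln(1-x)$, with $0\ln0=0$.

**Theorem 1.** *Assume **A1**–**A2** and $\eta_{min}>0$. Let $i_t$ change at most $m$ times, where $m\in\{0,\dots,T-1\}$, and choose*

$$\xi=\frac m{T-1},\qquad\kappa=\sqrt{\frac{8\Gamma}{TB_h^2}},\qquad\text{where }\ \Gamma=(m+1)\ln N+(T-1)R(\xi).$$

*Then*

$$Reg_d(T)\le\sqrt T\sqrt{\frac{B_h^2}2\big((m+1)\ln N+m\ln T+1\big)}+\frac{B_z(B_w+V_T)}{2\beta^1\eta_{min}}. \tag{5}$$

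*Proof.* **Step 1: contraction.** Let $\rho=1-2\beta^1\eta_{min}$. We show that

$$\|\mathbf w_{t+1}^i-(\mathbf w_t^i)^*\|\le\rho\,\|\mathbf w_t^i-(\mathbf w_t^i)^*\|\qquad\text{for all } i \text{ and } t<T. \tag{6}$$

Drop the indices $i,t$, and write $\mathbf w,\mathbf w^+,\mathbf w^*$ for the iterate, its successor and the minimizer. Put

$$\theta=1-2\beta\eta,\qquad\mathbf q=\rho(\mathbf w-\mathbf w^*),\qquad\mathbf r=\mathbf w^+-\mathbf w^*.$$

Then $0<\theta\le\rho<1$, and the goal is $\|\mathbf r\|\le\|\mathbf q\|$. Let $\mathbf a,\mathbf b,\mathbf c>0$ be the degree vectors of $\mathbf w,\mathbf w^+,\mathbf w^*$, each shifted by $\delta\mathbf 1$, and let $\mathbf u=\rho\mathbf a+(1-\rho)\mathbf c$.

The optimality conditions for the projection and for the minimizer give

$$\langle\mathbf w-\eta\nabla f(\mathbf w)-\mathbf w^+,\mathbf r\rangle\ge0,\qquad\langle\eta\nabla f(\mathbf w^*),\mathbf r\rangle\ge0 .$$

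Add them, insert (2) and $\mathbf{Sr}=\mathbf b-\mathbf c$, and multiply by $\rho$:

$$\rho\|\mathbf r\|^2\le\theta\langle\mathbf q,\mathbf r\rangle+\sum_{j=1}^d\frac{\alpha\eta}{a_j}(u_j-c_j)\Big(1-\frac{b_j}{c_j}\Big). \tag{7}$$

Suppose the $j$-th summand is positive. Then $c_j$ lies between $u_j$ and $b_j$. It also lies between $a_j$ and $b_j$, because $u_j-c_j=\rho(a_j-c_j)$. The function $\psi(s)=2\alpha\eta(d-1)/s^2$ is decreasing and convex for $s>0$, so the stepsize rule (3) at times $t$ and $t+1$ gives

$$\psi(a_j)\le\theta,\qquad\psi(c_j)\le\max\{\psi(a_j),\psi(b_j)\}\le\eta/\eta_{min}-2\beta\eta,$$

$$\psi(u_j)\le\rho\psi(a_j)+(1-\rho)\psi(c_j)\le\rho-2(\beta-\beta^1)\eta\le\rho .$$

The position of $c_j$ also gives $|u_j-c_j|\le|u_j-b_j|$ and $|1-b_j/c_j|\le|1-b_j/u_j|$. The summand is therefore at most

$$\frac{\alpha\eta}{a_ju_j}(u_j-b_j)^2\le\frac{\psi(a_j)+\psi(u_j)}{4(d-1)}(u_j-b_j)^2\le\frac{\theta+\rho}{4(d-1)}(u_j-b_j)^2,$$

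where we used the AM–GM inequality. The last expression trivially bounds a non-positive summand as well.

Now $\mathbf u-\mathbf b=\mathbf S(\mathbf q-\mathbf r)$ and $\mathbf 1^\top(\mathbf q-\mathbf r)=0$. By (7), (1) and the parallelogram law,

$$\begin{aligned}
\rho\|\mathbf r\|^2&\le\theta\langle\mathbf q,\mathbf r\rangle+\frac{\theta+\rho}4\|\mathbf q-\mathbf r\|^2\\
&=\frac\theta4\|\mathbf q+\mathbf r\|^2+\frac\rho4\|\mathbf q-\mathbf r\|^2\le\frac\rho2\big(\|\mathbf q\|^2+\|\mathbf r\|^2\big).
\end{aligned}$$

Hence $\|\mathbf r\|\le\|\mathbf q\|$, which is (6).

**Step 2: summing the errors.** Let $e_t=\max_i\|\mathbf w_t^i-(\mathbf w_t^i)^*\|$ and $E=\sum_{t=1}^Te_t$. We have $e_1=B_w$, and (6) gives $e_{t+1}\le\rho e_t+v_t$. Thus $E\le B_w+\rho E+V_T$, and by Cauchy–Schwarz,

$$\sum_{t=1}^T\big(h_t(\mathbf w_t^{i_t})-h_t(\mathbf w_t^*)\big)\le B_zE\le\frac{B_z(B_w+V_T)}{2\beta^1\eta_{min}}. \tag{8}$$

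If $N=1$, this already proves (5). Assume from now on that $N\ge2$, so that $\kappa>0$.

**Step 3: summing the log-weights.** Let $Y\in[0,B_h]$ take the value $h_t(\mathbf w_t^i)$ with probability $\varphi_t^i$, so that $\mathbb EY=h_t(\mathbf w_t)$. Hoeffding's lemma [12] states that

$$\ln\mathbb Ee^{-\kappa Y}\le-\kappa\,\mathbb EY+\kappa^2B_h^2/8 .$$

(The second derivative in $\kappa$ of the left side is the variance of a distribution on $[0,B_h]$, hence at most $B_h^2/4$.) By (4), this reads

$$h_t(\mathbf w_t)-h_t(\mathbf w_t^{i_t})\le\frac1\kappa\ln\frac{\widetilde\varphi_{t+1}^{i_t}}{\varphi_t^{i_t}}+\frac{\kappa B_h^2}8. \tag{9}$$

Mark exactly $m$ of the times $2,\dots,T$, including every $t$ with $i_t\ne i_{t-1}$. By (4), the ratio $\widetilde\varphi_t^{i_{t-1}}/\varphi_t^{i_t}$ is at most $N/\xi$ at marked times and at most $1/(1-\xi)$ at the others. Omitting terms with a zero coefficient, we get

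$$\begin{aligned}
\sum_{t=1}^T\ln\frac{\widetilde\varphi_{t+1}^{i_t}}{\varphi_t^{i_t}}
&=\ln\frac{\widetilde\varphi_{T+1}^{i_T}}{\varphi_1^{i_1}}+\sum_{t=2}^T\ln\frac{\widetilde\varphi_t^{i_{t-1}}}{\varphi_t^{i_t}}\\
&\le\ln N+m\ln\frac N\xi+(T-1-m)\ln\frac1{1-\xi}=\Gamma .
\end{aligned}$$

Summing (9) therefore gives

$$\sum_{t=1}^T\big(h_t(\mathbf w_t)-h_t(\mathbf w_t^{i_t})\big)\le\frac\Gamma\kappa+\frac{\kappa TB_h^2}8=\sqrt{\frac{TB_h^2\,\Gamma}2}. \tag{10}$$

Finally, $\ln(1+x)\le x$ yields $(T-1)R(\xi)\le m\ln T+m-m\ln m\le m\ln T+1$. Adding (8) and (10) proves (5). □

Theorem 1 contains the theorem of [5], which assumes $\eta_{min}\propto1/\sqrt T$. For $\eta_{min}=1/\sqrt T$, the bound (5) is [5, Eq. (17)] term by term. For $\eta_{min}=c_0/\sqrt T$, its second term is divided by $c_0$. This constant is left implicit in [5], and Section V shows that it is needed. In either case the regret is $\mathcal O(\sqrt T(1+V_T))$ in the notation of [5], which suppresses $m$, $N$ and the logarithm of $T$.

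The proof uses nothing about $i_t$ except its number of changes. Hence (5) holds against every sequence of experts with at most $m$ switches. In particular, it does not matter whether smoothness is ranked at the iterates or at the minimizers.

## V. Numeric Examples

Two small cases explain the form of (6) and (5). Neither is needed for the proof. Both have $N=1$, $m=0$ and $\gamma=0$.

**The contraction factor.** If $1/\eta_t$ were a Lipschitz constant of the gradient, the standard theory would give (6) with the factor $1-2\beta\eta_t$. This factor can fail under the rule (3).

Take $d=3$, $\alpha=1$, $\beta=100$ and $\delta=0$. Order the edges as $12,13,23$, and let $\mathbf w(s)=(3/2-2s,s,s)$. Start from $\mathbf w_1=\mathbf w(1/2)$ and observe $\mathbf x_1=(0,0,\sqrt\zeta)$ with $\zeta=305-40/59$. The gradient (2) has equal entries at $\mathbf w(1/40)$, so this graph is the minimizer. We have $\eta_1=1/204$ and

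$$\mathbf w_2=\mathbf w(1/2-\zeta/612)=\mathbf w(11/4012).$$

The distance to the minimizer is multiplied by about $0.047$, whereas $1-2\beta\eta_1=1/51<0.02$. By continuity, the failure persists for small $\delta>0$. This is why Step 1 also uses the stepsize at time $t+1$.

**The dependence on the stepsize.** Take $d=4$, $\beta=1/2$, $\mathbf w_1=\frac13\mathbf 1$ and $\mathbf x_t=(0,0,1,1)$ for all $t$. Let $\mathbf w^*=\mathbf 1-\mathbf z_1$, which is the matching $\{12,34\}$. At every graph $\mathbf w$ with all degrees equal to one, the gradient is $\mathbf w-\mathbf w^*$ plus a multiple of $\mathbf 1$, and the projection ignores that multiple. Hence $\mathbf w^*$ is the minimizer, the stepsize is always $\eta=1/(1+6\alpha)$, and $\mathbf w_{t+1}-\mathbf w^*=(1-\eta)(\mathbf w_t-\mathbf w^*)$. It follows that

$$Reg_d(T)=\frac4{3\eta}\big(1-(1-\eta)^T\big).$$

Here $B_z=2$, $B_h=4/3$, $B_w=2/\sqrt3$ and $V_T=0$, whatever the value of $\alpha$. If $\alpha$ is chosen so that $\eta=c_0/\sqrt T$, the regret is asymptotic to $4\sqrt T/(3c_0)$. Thus the factor $1/c_0$ cannot be removed, and the second term of (5) is asymptotically attained up to a factor $\sqrt3$.

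## VI. Conclusion

We proved the dynamic regret bound for adaptive online graph learning from one contraction inequality and two sums. The contraction comes directly from the optimality conditions and the stepsize rule. It requires no Lipschitz estimate for the gradient, no general convergence theorem, and no lower bound on the degrees of the minimizers.
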